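# Placing Points Among Known Landmarks: Tight Ordinal Embedding Bounds for Isotropic Log-Concave Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Landmark methods for ordinal embedding first position a subset of $m$ objects in $\mathbb R^d$. Each remaining object is then placed using $q$ distance comparisons made from $k$ anchors in the subset. For known subset positions and noiseless answers, Anderton and Aslam bounded the placement error by $O(\frac dm\ln\frac m\delta)$ with probability $1-\delta$. We determine the optimal error in this model for every isotropic log-concave distribution. For $d\ge2$, $Cd\le k\le m$ and all $q$, the smallest error attainable with probability $0.9$, relative to the data radius $\sqrt d$, is
$$\Theta\Big(\frac d{km}+2^{-q/d}\Big)$$
with universal constants. Above the first term, comparisons with existing landmarks are therefore as informative as arbitrary binary questions, up to $O(d)$ extra questions. The upper bound extends to other regular distributions, with constants depending on their regularity. Two convex programs attain the first term from $O(k\log m)$ comparisons. We do not claim polynomial running time for the procedure that attains both terms.

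## 1. Introduction

An ordinal embedding assigns coordinates to $n$ objects from answers to questions of the form "is $a$ closer to $x$ or to $b$?" The landmark method of Anderton and Aslam (2019) handles large $n$ by embedding a random subset $\mathcal S$ of $m$ objects and treating every other object $x$ separately. For each of at least $d+1$ anchors in $\mathcal S$, a binary search confines $x$ to a spherical shell, and $x$ is placed in the intersection of the shells. With $O(d)$ anchors this costs $O(d\log m)$ comparisons.

Their main result, Theorem 2, assumes a smooth measure on a bounded domain and known positions for $\mathcal S$. It states that with probability $1-\delta$, any $\hat x$ in the intersection satisfies
$$\|x-\hat x\|=O\Big(\frac dm\ln\frac m\delta\Big),\tag{1}$$
with a constant depending on the measure.

The method spends three resources: subset points, anchors and comparisons. We find how the error depends on all three, again for known subset positions and noiseless answers. Write $D=d+\ln(1/\delta)$. For $d\ge2$, at least $CD$ anchors, and the further hypotheses of Theorem 1, our contributions are as follows.

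- With $k$ random anchors the relative error is $O(D/(km))$. This is $O(1/m)$ for $k=\Theta(D)$, and $O(D/m^2)$ when every subset point is an anchor.
- Any relative error of order $\epsilon$ down to this level costs $d\log_2(1/\epsilon)+O(D)$ comparisons, however many anchors there are.
- For every isotropic log-concave distribution, at constant confidence, the resulting error is optimal up to a universal factor.

The leading coefficient $1$ in the second item is what makes the third possible. A procedure using $Ad\log_2(1/\epsilon)$ comparisons with $A>1$ guarantees only $2^{-q/(Ad)}$, which exceeds the optimum by an unbounded factor.

### 1.1. Related Work

Kleindessner and von Luxburg (2014) proved that ordinal embeddings become unique as the sample grows. Arias-Castro (2017) gave convergence rates and studied landmark designs. Ellenberg and Jain (2019) observed that triplets cannot locate $n$ random points much more accurately than $n^{-2}$, and gave numerical evidence for that rate. Nguyen, Goyal and Varshney (2011) saw the same exponent in simulations of permutation quantization. Ghosh, Chen and Yue (2019) analyze a landmark method for noisy triplets.

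The closest work besides (1) locates one point among known items. Jamieson and Nowak (2011) count the cells cut out by the comparisons and search them actively. Bodini (2026) analyzes their algorithm through a Poisson limit and reports that its cost is not linear in $d$. When items can be synthesized, Massimino and Davenport (2021) reach error $\epsilon$ with about $d\log d\cdot\log(1/\epsilon)$ comparisons. Canal et al. (2019) prove a lower bound of order $2^{-q/d}$ for the cube and study equiprobable cuts. Their upper bound uses synthesized items and controls posterior volume rather than error. We know of no earlier upper bound that matches $2^{-q/d}$ within a dimension-free factor using a given finite sample.

Several of our tools are borrowed. The weighted search in Lemma 3 is Fredman's (1976). Scanning a stream until an informative question appears goes back to Freund et al. (1997). The splitting step of Lemma 5 adapts Dasgupta's (2005) potential of far pairs and his argument for thresholds. Lemma 4 is a use of Šidák's inequality familiar from discrepancy theory, and the counting in Theorem 2(a) is standard. The main new steps are a schedule of cuts whose total waste is $O(d)$ bits, and a proof that the $km$ dependent spheres supply these cuts with no logarithmic loss.

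## 2. Placing a Point

### 2.1. Setting

Let $d\ge2$, and let $\mu$ be a probability measure with a density on $\mathbb R^d$. The subset $\mathcal S$ consists of $m$ i.i.d. draws with known positions. Its first $k$ points are the anchors $\mathcal A$, so we do not use the farthest-first traversal of Anderton and Aslam.

Put $f_a(z)=\|z-a\|^2$. A *comparison* $(a,b)\in\mathcal A\times\mathcal S$ reveals whether $f_a(x)\le f_a(b)$. A *shell constraint* is an inequality $f_a(z)\le f_a(b)$ or $f_a(z)\ge f_a(b)$ that is true at $z=x$. A point satisfies it *to within $t$* if the inequality fails by at most $t$.

We scale the data so that each coordinate has size about $1$.

**Definition 1.** For $\kappa\ge1$, the pair $(\mu,x)$ is *$\kappa$-regular* if $\|x\|\le\kappa\sqrt d$ and the following hold.

- **(R1)** Every marginal of $\mu$ on a subspace of dimension at most $3$ has density at most $\kappa$. Also $\mathbb E_{a\sim\mu}\exp(|\langle a,u\rangle|/\kappa)\le2$ for all unit vectors $u$.
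- **(R2)** There is a set $G\subset B(0,\kappa\sqrt d)$ with $\mu(G)\ge1/\kappa$ such that, for each $a\in G$ and for $b\sim\mu$, the density of $f_a(b)$ is at least $1/(\kappa\sqrt d)$ within distance $\sqrt d/\kappa$ of $f_a(x)$.

Condition (R2) converts the mass of a distance interval into its length, as smoothness does in the proof of (1). We need it only near $x$, and only for a constant fraction of anchors.

**Proposition 1 (Regular Measures).**

*(a) Let $\mu$ be log-concave and isotropic (mean zero, identity covariance), and let $\eta\in(0,1)$. For $x$ outside a set of $\mu$-measure at most $\eta$, the pair $(\mu,x)$ is $C\eta^{-5/2}$-regular, with $C$ universal.*

*(b) If $\mu$ has bounded support and a bounded density that is bounded away from zero near $x$, then $(\mu,x)$ is $\kappa$-regular for some $\kappa=\kappa(\mu,x)$.*

Part (b) covers $\mu$-almost every $x$ for any Lipschitz density on a bounded open set.

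### 2.2. Embedding Quality

Our procedure begins with a coarse search on $O(D)$ anchors, which reaches relative error $O(1/m)$. Six refinement rounds follow. Each round first cuts a convex body containing $x$ almost exactly in half, repeatedly, until its volume is small. It then spends $O(d)$ comparisons turning the volume bound into a diameter bound.

**Theorem 1 (Embedding Accuracy).** *For each $\kappa$ there is a constant $C=C(\kappa)$ with the following property. Let $(\mu,x)$ be $\kappa$-regular, $\delta\in(0,1)$, $D=d+\ln(1/\delta)$ and $CD\le k\le m$. If $d=2$, assume also $m\ge CD\ln^2m$. Let*
$$\frac D{km}\le\epsilon\le1.$$
*There is a deterministic procedure, given only $\mathcal S,\mathcal A,\kappa,\delta,\epsilon$, that makes at most*
$$d\log_2(1/\epsilon)+CD$$
*comparisons. With probability at least $1-\delta$ over $\mathcal S$, it returns shell constraints such that every $\hat x\in\mathbb R^d$ satisfying them to within $\epsilon\sqrt d$ has*
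$$\|x-\hat x\|\le C\epsilon\sqrt d.$$

For $k=m$, Theorem 1 gives error $C\sqrt d\,D/m^2$ from at most $2d\log_2m+CD$ comparisons. At constant confidence this is the order of the budget behind (1). If comparisons are cheap, the same accuracy is available in polynomial time.

**Corollary 1 (Convex Placement).** *Under the hypotheses of Theorem 1, run an ordinary binary search for each of the $k$ anchors. With probability at least $1-\delta$, every point of the shell intersection is within $C\sqrt d\,D/(km)$ of $x$. On the same event, a point with this accuracy is found by one linear program and one convex quadratic program, each with at most $d+1$ variables and $2k$ constraints.*

### 2.3. Optimality

**Theorem 2 (Lower Bounds).** *Consider any procedure, possibly randomized. When $k=m$, it may also ask which of two subset points is closer to $x$.*

*(a) Let $x$ have density at most $\kappa^d$. Let $\mathcal S$ and $\mathcal A$ be chosen in any way independent of $x$, with $km\ge d$. After at most $q$ comparisons,*
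$$\Pr\Big[\|x-\hat x\|\le\frac c\kappa\sqrt d\Big(\frac d{km}+2^{-q/d}\Big)\Big]\le10^{-d}.$$

*(b) Let $\mu$ be the standard Gaussian measure, let $\mathcal S,\mathcal A$ be as in Section 2.1, and let $e^{-k/2}\le\delta\le1/16$. There is an $x$, with $(\mu,x)$ $C$-regular, at which the error is at least $c\sqrt d\,\ln(1/\delta)/(km)$ with probability greater than $\delta$.*

*Here $c,C>0$ are universal.*

These bounds combine into the law stated in the abstract.

**Theorem 3 (Optimal Error).** *Let $\mu$ be isotropic and log-concave on $\mathbb R^d$ with $d\ge2$, and draw $x\sim\mu$ independently of $\mathcal S$. Let $Cd\le k\le m$ and $q\ge0$. The least error that a procedure with $q$ comparisons can guarantee with probability $0.9$ is*
$$\Theta\Big(\sqrt d\,\Big(\frac d{km}+2^{-q/d}\Big)\Big).$$
*The constant $C$ and the implied constants are universal.*

## 3. Conclusion

For isotropic log-concave data, each anchor–subset pair is worth as much as an optimally placed sphere, and each comparison is worth a full bit, up to a constant factor in the error.

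Three limits remain. Like (1), our bounds assume exact subset positions and answers. They need a constant multiple of $D$ anchors, where (1) allows $d+1$. Finally, the procedure of Theorem 1 is a decision tree that depends only on the subset and the parameters, so it can be shared by all $n$ objects, but we do not know how to construct or evaluate it in time polynomial in $d$.

## A. Proofs

**Notation Guide**

- In A.1–A.3, $c$ and $C$ denote positive constants depending only on $\kappa$. Unnumbered constants may change between occurrences.
- $L=1$ if $d\ge3$, and $L=\ln m$ if $d=2$. Thus $m\ge CDL^2$.
- $\beta=1/(12\kappa)$. An anchor is *good* if it lies in $G$.
- Each stage uses the first $j$ anchors for some $j$, and $\operatorname{avg}$ is the average over them.
- $B_r$ is a Euclidean ball of radius $r$. We use $\operatorname{vol}B_r\le(2\pi e r^2/d)^{d/2}$.

In proving Theorem 1 we may discard anchors and multiply $\epsilon$ by a constant. We therefore assume
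$$k\le m/2,\qquad C_0D/(km)\le\epsilon\le3C_0,$$
where $C_0$ is a large constant chosen after $c_1,C_1,C_2,C_3$ below. We divide the non-anchor points into batches $0,\dots,6$, each of size at least $m/15$.

### A.1. Anchors and the Supply of Spheres

We first show that random anchors are sensitive to every displacement.

**Lemma 1 (Anchor Spread).** *There are $c_1\in(0,1/4]$ and $C_1\ge1$ such that $j\ge C_1D$ anchors have the following properties with probability at least $1-\delta/30$.*

- *(A1) At least $j/(2\kappa)$ of them are good.*
- *(A2) $\operatorname{avg}|\langle a,u\rangle|\le4\kappa\|u\|$ for all $u$.*
- *(A3) For all $(s,u)\in\mathbb R\times\mathbb R^d$, at most $\beta j$ of them satisfy $|s-\langle a,u\rangle|<c_1(|s|+\|u\|)$.*

*Proof of Lemma 1.* Property (A1) is a Chernoff bound.

For a fixed unit $u$, (R1) and Markov's inequality give $\Pr[\operatorname{avg}|\langle a,u\rangle|>2\kappa]\le2^je^{-2j}\le e^{-j}$. Take a union bound over a $\frac12$-net of the sphere with at most $5^d$ points. The average is a seminorm in $u$, so (A2) follows.

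For (A3), normalize $|s|+\|u\|=1$. If $\|u\|\le\beta/(8\kappa)$, the inequality forces $|\langle a,u\rangle|\ge1/2$, which has probability at most $2\kappa\|u\|\le\beta/4$. Otherwise its probability is at most $2c_1\kappa/\|u\|\le\beta/2$ for small $c_1$. The inequality defines a difference of two nested halfspaces. By the Vapnik–Chervonenkis inequality (Talagrand, 1994), with probability $1-\delta/90$ the empirical measure of every halfspace is within $C\sqrt{D/j}\le\beta/4$ of its $\mu$-measure. $\square$

The procedure cannot choose the radii of its spheres, so it waits for suitable ones. A *request* assigns to each of the $j$ anchors an interval $I_a$, possibly empty. A point $b$ *serves* the request if $f_a(b)\in I_a$ for some $a$. A batch is read in order, and each request consumes points until one serves it. Reading costs no comparisons.

A request is *$(\gamma,W)$-fair* if, for at least $j/(4\kappa)$ good anchors, $I_a$ has length at least $\gamma$ and lies in $[f_a(x)-W,f_a(x)+W]$.

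**Lemma 2 (Sphere Supply).** *There is $C_2\ge1$ with the following property. Fix $0<r\le W$ and $\gamma_1,\dots,\gamma_T\ge r$. Put $w=W/\sqrt d$ and $H=W/r$. Assume $m^{-2}\le w\le1/\kappa$ and*
$$C_2DH^2\le j\le\frac1{C_2wHL},\qquad\frac m{15}\ge\frac{C_2\sqrt d}j\Big(\frac Dr+\sum_t\frac1{\gamma_t}\Big).\tag{2}$$
*Make at most $T$ successive requests to one batch. Each may depend on the points already read and on anything independent of the batch. Call the $t$-th request fair if it is $(\gamma_t,W)$-fair. The probability that the batch runs out while all requests so far have been fair is at most $\delta/15$.*

*Proof of Lemma 2.* The difficulty is that one point $b$ may be useful to many anchors at once. We bound this overlap before any request is made.

Let $h=\min(d,3)$, and let $\Pi$ project onto a uniformly random $h$-dimensional subspace. If $\|v\|\le t\sqrt d$, then $\|\Pi v\|\le\sqrt6\,t$ with probability at least $1/2$. So (R1) gives
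$$\Pr_b\big[\|b-x\|\le t\sqrt d\big]\le Ct^h.\tag{3}$$
Since $f_a(b)-f_a(x)=\|b\|^2-\|x\|^2-2\langle a,b-x\rangle$, (R1) also gives
$$\Pr_a\big[|f_a(b)-f_a(x)|\le W\big]\le\min\{1,\kappa W/\|b-x\|\}.\tag{4}$$
By (3), the mean square over $b$ of the right side is at most $\int_0^12s\min\{1,C(w/s)^h\}\,ds\le Cw^2L$.

Let $p_a$ be the density of $f_a(b)$. If $a$ is good and $|f_a(b)-f_a(x)|\le W$, set
$$\theta_a(b)=\frac1{\kappa\sqrt d\;p_a(f_a(b))}.$$
Otherwise set $\theta_a(b)=0$. By (R2), $0\le\theta_a\le1$. For good $a$ and any interval $I$ within $W$ of $f_a(x)$,
$$\mathbb E_b\big[\theta_a(b)\mathbf 1\{f_a(b)\in I\}\big]=\frac{|I|}{\kappa\sqrt d}.\tag{5}$$

Define the overlap
$$\Psi=\mathbb E_b\Big[\sum_a\theta_a(b)-\max_a\theta_a(b)\Big],$$
which is a function of the anchors. The integrand is at most the sum of $\min(\theta_a,\theta_{a'})$ over pairs of anchors, so $\mathbb E\Psi\le Cj^2w^2L$. The integrand is also nondecreasing and $1$-Lipschitz in each $\theta_a$. By (5), replacing one anchor therefore changes $\Psi$ by at most $2w$. McDiarmid's inequality and (2) show that, with probability at least $1-\delta/30$,
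$$\Psi\le Cj^2w^2L+Cw\sqrt{jD}\le\frac{jw}{8\kappa^2H}=\frac{jr}{8\kappa^2\sqrt d}.$$

Fix such anchors, and suppose the $t$-th request is fair. An unread point serves it with probability at least
$$\mathbb E_b\max_a\theta_a\mathbf 1\{f_a(b)\in I_a\}\ \ge\ \sum_a\mathbb E_b\,\theta_a\mathbf 1\{f_a(b)\in I_a\}-\Psi\ \ge\ \pi_t:=\frac{j\gamma_t}{8\kappa^2\sqrt d}.$$
The first inequality uses the monotonicity just noted, and the second uses (5).

Extend the batch to an infinite i.i.d. sequence. Let $N_t$ be the waiting time of request $t$, counted as zero if that request is not made or if some request up to $t$ is unfair. Put $\lambda=jr/(16\kappa^2\sqrt d)\le\pi_t/2$. A geometric variable $N$ with parameter $p>\lambda$ has $\mathbb Ee^{\lambda N}=p/(e^{-\lambda}-1+p)\le p/(p-\lambda)$. Hence $\mathbb E[e^{\lambda N_t}\mid\text{past}]\le e^{2\lambda/\pi_t}$, and by (2),
$$\Pr\Big[\sum_tN_t>\frac m{15}\Big]\le\exp\Big(-\lambda\Big(\frac m{15}-2\sum_t\frac1{\pi_t}\Big)\Big)\le\frac\delta{30}.\qquad\square$$

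### A.2. Coarse Distance Intervals

The coarse search uses $j_0=\lceil\max(C_1,C_2)D\rceil$ anchors and batch $0$. Put $\ell_0=45C_2\sqrt d/m$.

**Lemma 3 (Coarse Search).** *With probability at least $1-\delta/10$, the following holds for every $\ell\ge\ell_0$. At most $d\log_2(1+4\kappa\sqrt d/\ell)+CD$ comparisons yield shell constraints with this property: if they hold to within $\ell$ when $f_a(z)$ is replaced by $s-2\langle a,z\rangle+\|a\|^2$, then*
$$\big|s-\|x\|^2\big|+2\|z-x\|\le3\ell/c_1.\tag{6}$$

*Proof of Lemma 3.* Call the numbers $f_a(b)$, for $b$ in batch $0$, the *thresholds* of $a$. Say that $a$ is *bracketed* if it has a threshold in each of $[f_a(x)-\ell_0,f_a(x))$ and $[f_a(x),f_a(x)+\ell_0]$.

For the analysis only, read the batch and repeatedly request one still unfilled interval for each anchor not yet bracketed. Stop when $j_0/(4\kappa)$ anchors are bracketed. There are at most $2j_0$ requests, and under (A1) all are $(\ell_0,\ell_0)$-fair. Condition (2) holds with $r=W=\gamma_t=\ell_0$, because $m\ge CDL$. So with probability at least $1-\delta/10$, properties (A1)–(A3) hold and at least $j_0/(4\kappa)$ anchors are bracketed. We work on this event.

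*The constraints.* For each anchor, keep only the smallest and largest thresholds in each interval $[i\ell,(i+1)\ell)$, $i\in\mathbb Z$. Let $v_a(z)$ count the kept thresholds strictly below $f_a(z)$. We will determine the vector $v(x)$ and return the shell constraints it specifies.

A bracketed anchor has a kept threshold within $2\ell$ on each side of $f_a(x)$. Any $(z,s)$ as in the statement therefore has
$$\big|s-\|x\|^2-\langle a,2(z-x)\rangle\big|\le3\ell$$
for more than $\beta j_0$ anchors. Now (A3) gives (6).

*The number of outcomes.* Let $\Gamma=\{v(z):\|z\|\le\kappa\sqrt d\}$. Partition this ball into at most $(1+4\kappa\sqrt d/\ell)^d$ sets of diameter at most $\ell$. Divide each set into at most $2\kappa\sqrt d+1$ pieces on which $\|z\|^2$ varies by at most $\ell$.

For $z,z'$ in one piece, (A2) gives $\operatorname{avg}|f_a(z)-f_a(z')|\le9\kappa\ell$. An interval of length $t$ contains at most $2t/\ell+4$ kept thresholds of a given anchor, so $\|v(z)-v(z')\|_1\le Cj_0$. An $\ell_1$ ball of that radius contains at most $e^{Cj_0}$ points of $\mathbb Z^{j_0}$. Hence
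$$\log_2|\Gamma|\le d\log_2(1+4\kappa\sqrt d/\ell)+CD.$$

*The search.* Given ordered outcomes with positive weights $p_i$ summing to one, there is a tree of threshold tests that finds outcome $i$ in at most $\log_2(1/p_i)+2$ tests (Gilbert and Moore, 1959). Following Fredman (1976), find the coordinates of $v(x)$ in turn, weighting each value by its frequency among the vectors of $\Gamma$ still possible. Each test is one comparison. The logarithms telescope, so the total is at most $\log_2|\Gamma|+2j_0$. $\square$

### A.3. Accuracy of the Refined Intersection

If $\epsilon\sqrt d\ge\ell_0$, Lemma 3 with $\ell=\epsilon\sqrt d$ and $s=\|z\|^2$ already proves Theorem 1. So suppose $\epsilon\sqrt d<\ell_0$, and run the coarse search with $\ell=\ell_0$.

Let $X_0$ be the set of points satisfying its constraints to within $\epsilon\sqrt d$. Choose $y\in X_0$ with $\|y\|\le\kappa\sqrt d$; such a point exists because $x$ is one. Define
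$$\|u\|_y=\max\{\|u\|,|\langle y,u\rangle|\},\qquad U=\{u:\|u\|_y\le1\},$$
$$g_a=2(y-a),\qquad\lambda_a(z)=f_a(y)+\langle g_a,z-y\rangle=f_a(z)-\|z-y\|^2.$$

Put $\rho_0=6\ell_0/c_1\le1$. By (6), each $z\in X_0$ has $\|z-y\|\le\rho_0$ and $\big|\|z\|^2-\|y\|^2\big|\le\rho_0$. Since $2\langle y,z-y\rangle=\|z\|^2-\|y\|^2-\|z-y\|^2$, we get $X_0\subset y+\rho_0U$. For large $C_0$ we also have, on $X_0$,
$$0\le f_a-\lambda_a\le\rho_0^2=Cd/m^2\le\epsilon\sqrt d.\tag{7}$$

Put $\zeta=2\epsilon\sqrt d$. Call $z$ *compatible* with a shell constraint if the constraint holds at $z$ to within $\zeta$ when $f_a$ is replaced by $\lambda_a$. By (7), a point of $X_0$ that satisfies a constraint to within $\epsilon\sqrt d$ is compatible with it.

We will use two consequences of (A2) and (A3), valid for every probability law on a vector $u$:
$$\mathbb E|\langle g_a,u\rangle|\le(10\kappa/\beta)\,\mathbb E\|u\|_y\quad\text{for all but }\beta j\text{ anchors},\tag{8}$$
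$$\Pr\big[|\langle g_a,u\rangle|\ge c_1\|u\|_y\big]\ge1/2\quad\text{for all but }2\beta j\text{ anchors}.\tag{9}$$
To obtain them, apply (A2), or (A3) with $s=\langle y,u\rangle$, to each fixed $u$. Then integrate over $u$ and use Markov's inequality over the anchors.

The next lemma will show that slightly relaxed cuts preserve a large neighborhood of every compatible point. Let $\varphi(t)=\Pr[|\xi|\le t]$ for a standard normal $\xi$.

**Lemma 4 (Surviving Volume).** *Let $\|g_t\|\le4\kappa\sqrt d$ and $\gamma_t>0$ for finitely many $t$. Then $Q=\{u\in rU:|\langle g_t,u\rangle|\le\gamma_t\text{ for all }t\}$ satisfies*
$$\operatorname{vol}Q\ge e^{-Cd}\operatorname{vol}B_r\prod_t\varphi\Big(\frac{\gamma_t}{4\kappa r}\Big).$$

*Proof of Lemma 4.* Let $u\sim N(0,(r^2/d)I)$. The set $Q$ contains the intersection of the slabs $|u_i|\le r/\sqrt d$, $|\langle y,u\rangle|\le r$ and $|\langle g_t,u\rangle|\le\gamma_t$. Šidák's (1967) inequality states that the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Thus
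$$\Pr[u\in Q]\ge\varphi(1)^d\,\varphi(1/\kappa)\prod_t\varphi\big(\gamma_t/(4\kappa r)\big).$$
The density of $u$ is at most $(d/(2\pi r^2))^{d/2}\le e^{d/2}/\operatorname{vol}B_r$. $\square$

We now describe one round. The lemma is deterministic.

**Lemma 5 (Refinement Round).** *There is $C_3\ge1$ with the following property. Let $K\ge1$ and $r=\rho/K\ge\zeta$. Suppose that $j$ anchors satisfy (A1)–(A3), that $x\in X\subset X_0$, and that $X\subset y'+\rho U$ for a known $y'$. There is a strategy making at most $d\log_2K+Cd$ requests, each followed by one comparison, such that:*

1. *The $t$-th request is $(\gamma_t,C_3\rho)$-fair, where the $\gamma_t\ge r$ are fixed in advance and $\sum_t1/\gamma_t\le Cd/r$.*
2. *Once all requests are served, the points of $X$ compatible with all the answers form a set of $\|\cdot\|_y$-diameter at most $C_3r$.*

*Proof of Lemma 5.* We maintain a convex set $P$, initially $y'+2\rho U$. Only anchors with $\|a\|\le\kappa\sqrt d$ receive nonempty intervals. These include all good anchors, and they have $\|g_a\|\le4\kappa\sqrt d$.

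When request $t$ is served by $b$ at anchor $a_t$, ask the comparison $(a_t,b)$ and put $\tau=f_{a_t}(b)$. If $f_{a_t}(x)\le\tau$, intersect $P$ with $\{\lambda_{a_t}\le\tau+2\gamma_t\}$. Otherwise intersect it with $\{\lambda_{a_t}\ge\tau-2\gamma_t\}$.

Let $Q$ be the set of Lemma 4 for the vectors $g_{a_t}$ used so far. Because $\zeta\le\gamma_t$ and $r\le\rho$, we always have
$$z+Q\subset P\quad\text{for every }z\in X\text{ compatible with the answers}.\tag{10}$$

*Step 1: Bisection.* Let $T=\lceil d\log_2K\rceil$. Index the first $T$ requests backward, by $i=T,\dots,1$, and put
$$s_i=2^{i/d}r,\qquad\gamma_i=2^{i/(2d)}r.$$
Let $M_a$ and $\sigma_a$ be a median and the standard deviation of $\lambda_a(Z)$, for $Z$ uniform on $P$. For each anchor with $\sigma_a\ge c_2s_i$, request the interval of length $\gamma_i$ centered at $M_a$. The constant $c_2$ is chosen below.

A log-concave variable with standard deviation $\sigma$ has density at most $1/\sigma$ (Lovász and Vempala, 2007, Lemma 5.5). The cut therefore retains at least half of the volume of $P$, and at most a fraction
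$$\frac12+\frac{3\gamma_i}{c_2s_i}\le\frac12\exp\Big(\frac6{c_2}2^{-i/(2d)}\Big).$$
Since $\sum_{i\ge1}2^{-i/(2d)}\le3d$, after these $T$ cuts we have
$$\operatorname{vol}P\le2^{-T}e^{Cd}(2K)^d\operatorname{vol}B_r\le e^{Cd}\operatorname{vol}B_r.\tag{11}$$

We check that the requests are fair. Lemma 4 with no vectors $g_t$ gives $\operatorname{vol}(rU)\ge(2c_3)^d\operatorname{vol}B_r$ for some $c_3=c_3(\kappa)>0$. Before request $i$, therefore,
$$\operatorname{vol}P\ge2^{i-T}(2K)^d\operatorname{vol}(rU)\ge\operatorname{vol}B_{2c_3s_i}.$$
So independent uniform points $Z,Z'\in P$ have $\|Z-Z'\|>c_3s_i$ with probability at least $1/2$. Apply (9) to $Z-Z'$ conditioned on this event. All but $2\beta j$ anchors then satisfy
$$2\sigma_a^2=\mathbb E\langle g_a,Z-Z'\rangle^2\ge(c_1c_3s_i)^2/4,$$
and they pass the test $\sigma_a\ge c_2s_i$ with $c_2=c_1c_3/3$.

Next, $\|Z-x\|_y\le3\rho$. By (8), all but $\beta j$ anchors have
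$$|M_a-\lambda_a(x)|\le2\,\mathbb E|\lambda_a(Z)-\lambda_a(x)|\le C\rho.$$
Moreover $|\lambda_a(x)-f_a(x)|\le\rho$ by (7), and $\gamma_i\le2\rho$. Hence at least $j/(2\kappa)-3\beta j=j/(4\kappa)$ good anchors have their intervals within $C\rho$ of $f_a(x)$.

*Step 2: Splitting.* The remaining requests all use $\gamma=12\kappa r$. Put $R=6\gamma/c_1$, and let $\Phi$ be the $2d$-dimensional volume of
$$E=\{(z,z')\in P^2:\|z-z'\|_y>R\}.$$
If $\Phi=0$, stop. Otherwise let $(Z,Z')$ be uniform on $E$, and let $E_a$ be the event $|\lambda_a(Z)-\lambda_a(Z')|>6\gamma$. For each anchor with $\Pr[E_a]\ge1/2$, let $M_a$ be a median of $\min\{\lambda_a(Z),\lambda_a(Z')\}$ given $E_a$. Request $I_a=[M_a+3\gamma,M_a+4\gamma]$.

By (9), all but $2\beta j$ anchors have $\Pr[E_a]\ge1/2$. For these anchors, since $Z$ and $Z'$ have the same law,
$$|M_a-\lambda_a(x)|\le8\,\mathbb E|\lambda_a(Z)-\lambda_a(x)|.$$
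By (8) this is at most $C\rho$, with at most $\beta j$ further exceptions. The request is thus fair, as in Step 1.

After the cut, $P$ lies in $\{\lambda_a\le M_a+6\gamma\}$ or in $\{\lambda_a\ge M_a+\gamma\}$. In the first case, every pair in $E_a$ whose minimum is at least $M_a$ disappears. In the second, every pair whose minimum is at most $M_a$ disappears. Either way, $\Phi$ is multiplied by at most $3/4$. By (11), after $T'$ such cuts,
$$\Phi\le(3/4)^{T'}e^{Cd}(\operatorname{vol}B_r)^2.$$

*Step 3: The diameter.* We have $-\ln\varphi(t)\le C/t$ for $t>0$. The factors in Lemma 4 coming from Step 1 therefore have product at least $\exp(-C\sum_i2^{-i/(2d)})\ge e^{-Cd}$. Each factor from Step 2 is $\varphi(3)>0.99$. So
$$(\operatorname{vol}Q)^2\ge0.98^{T'}e^{-Cd}(\operatorname{vol}B_r)^2.$$
Take $T'$ to be a large enough constant multiple of $d$. Then $\Phi<(\operatorname{vol}Q)^2$ at the end, and this also holds if we stopped early.

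If two compatible points had $\|z-z'\|_y>R+2r$, then (10) would give $(z+Q)\times(z'+Q)\subset E$, a contradiction. The diameter is thus at most $R+2r=Cr$. Finally, $\sum_t1/\gamma_t\le3d/r+T'/\gamma\le Cd/r$. $\square$

It remains to check that the batches can serve six rounds.

*Proof of Theorem 1.* We are in the case $\epsilon\sqrt d<\ell_0$. Define $K\ge1$ by $K^6=\rho_0/\zeta=C/(m\epsilon)$. Since $\epsilon\ge C_0D/(km)$,
$$k\ge C'DK^6\qquad\text{and}\qquad m\ge\sqrt{C'}\,DK^3L,\tag{12}$$
where $C'$ can be made as large as we wish by increasing $C_0$. The second inequality is the geometric mean of $m\ge C'DK^6$ and $m\ge DL^2$.

Put $\rho_i=(C_3/K)^i\rho_0$. In round $i=1,\dots,6$, apply Lemma 5 with $X=X_{i-1}$ and $\rho=\rho_{i-1}$, serving requests from batch $i$. Let $X_i$ be the set of points of $X_{i-1}$ compatible with the answers. Its diameter is at most $\rho_i$, so any of its points can be the next $y'$.

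In each round $r=\rho_{i-1}/K\ge\zeta$. The parameters of Lemma 2 are $W=C_3\rho_{i-1}$ and $H=C_3K$, and they satisfy $m^{-2}\le w\le C/m\le1/\kappa$. Use the first
$$j=\min\big\{k,\lfloor1/(C_2wHL)\rfloor\big\}$$
anchors. This number is not random.

We verify (2). The upper bound on $j$ holds by definition. Since $1/(C_2wHL)\ge cm/(KL)$, (12) gives $j\ge\max(C_1,C_2)DH^2$. By Lemma 5, the condition on the batch size reduces to
$$m\ge\frac{C\sqrt d\,D}{jr}=\frac{CDH}{jw}.$$
If $j=k$, the right side is at most $CD/(k\epsilon)\le Cm/C_0$. Otherwise it is at most $CDK^2L\le Cm/\sqrt{C'}$. Both are at most $m$ for large $C_0$.

By Lemmas 1–3, each of the seven stages is the first to fail with probability at most $\delta/10$. Suppose none fails, and return the constraints from all stages. A point $\hat x$ satisfying them to within $\epsilon\sqrt d$ lies in $X_0$ and is compatible with every later answer. Thus $x,\hat x\in X_6$, and
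$$\|x-\hat x\|\le\rho_6=2C_3^6\,\epsilon\sqrt d.$$
The number of comparisons is at most
$$d\log_2\frac{\sqrt d}{\ell_0}+6d\log_2K+CD=d\log_2\frac{\sqrt d\,\rho_0}{\ell_0\zeta}+CD\le d\log_2\frac1\epsilon+CD.$$
The procedure halts whenever a batch runs out or this budget would be exceeded, so the budget holds always. $\square$

*Proof of Corollary 1.* Work on the event of the preceding proof with $\epsilon=C_0D/(km)$. The binary searches give the tightest shell constraints $l_a\le f_a(z)\le u_a$. These imply all others, which proves the first claim.

For the second, find $(y,s)$ with $l_a\le s-2\langle a,y\rangle+\|a\|^2\le u_a$ for all anchors. This linear system is solved by $(x,\|x\|^2)$. By (6) with $\ell=\ell_0$, any solution has $\|y-x\|\le\rho_0$.

Define $\lambda_a$ from this $y$, and minimize $\|z-y\|^2$ subject to $l_a-\rho_0^2\le\lambda_a(z)\le u_a$. The point $x$ is feasible, so the minimizer $\hat x$ has $\|\hat x-y\|\le\rho_0$. It therefore satisfies every shell constraint to within $\rho_0^2\le\epsilon\sqrt d$, and Theorem 1 applies. $\square$

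### A.4. Regular Measures

In this section and the next, $c$ and $C$ are universal. We use two theorems about an isotropic log-concave vector $b\in\mathbb R^d$:

- *Thin shell* (Klartag and Lehec, 2025a): $\operatorname{Var}(\|b\|^2)\le Cd$.
- *Slicing* (Klartag and Lehec, 2025b): the density of $b$ is at most $C^d$.

*Proof of Proposition 1.* (a) Marginals of $\mu$ are isotropic and log-concave. In dimensions at most three, such measures have universally bounded densities and exponential tails (Lovász and Vempala, 2007, Section 5). So (R1), (3) and (4) hold with universal constants, for every $x$.

Let $F_a$ be the distribution function of $f_a(b)$, and put $p=\eta/32$. For fixed $a$ and $x\sim\mu$, the value $F_a(f_a(x))$ is uniform on $[0,1]$. By Markov's inequality, every $x$ outside a set of measure $16p=\eta/2$ satisfies
$$\Pr_a\big[F_a(f_a(x))\in[2p,1-2p]\big]\ge3/4.$$
Outside a further set of measure $\eta/2$ we have $\|x\|^2\le2d/\eta$. Fix an $x$ with both properties.

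By (3) and (4), $\Pr_{a,b}[|f_a(b)-f_a(x)|\le W]\le CW/\sqrt d$. Take $W=cp\sqrt d$ with $c$ small. Then for all $a$ outside a set of measure $1/8$, the window $f_a(x)\pm W$ has $F_a$-mass at most $p$. Discard also those $a$ with $\|a\|>3\sqrt d$, which have measure at most $1/9$. What remains is a set $G$ with $\mu(G)\ge1/2$, and for $a\in G$ we have $p\le F_a\le1-p$ throughout the window.

Fix $a\in G$. By the thin-shell theorem,
$$\operatorname{Var}f_a(b)\le2\operatorname{Var}(\|b\|^2)+8\|a\|^2\le V:=Cd.$$
Let $t$ lie in the window, and put $t'=\mathbb Ef_a(b)+\sqrt{2V/p}$. Chebyshev's inequality gives $F_a(t')\ge1-p/2$ and $t\ge\mathbb Ef_a(b)-\sqrt{V/p}$. Hence $0<t'-t\le3\sqrt{V/p}$.

The set $\{(b,t):f_a(b)\le t\}$ is convex, so $F_a$ is log-concave by Prékopa's theorem. For almost every $t$ in the window,
$$F_a'(t)\ge F_a(t)\,\frac{\ln F_a(t')-\ln F_a(t)}{t'-t}\ge\frac{p\cdot p/2}{3\sqrt{V/p}}\ge\frac{c\,\eta^{5/2}}{\sqrt d}.$$
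This proves (R2).

(b) Bounded support and bounded density give (R1). Suppose the density is bounded below on $B(x,2r_0)$, and take $G=\{a:r_0/2\le\|a-x\|\le3r_0/4\}$. For $a\in G$ and $|t-f_a(x)|\le r_0^2/8$, the sphere $\{f_a=t\}$ lies in that ball and has radius between $r_0/3$ and $r_0$. Polar coordinates about $a$ give a uniform positive lower bound on the density of $f_a(b)$ at $t$. $\square$

### A.5. Lower Bounds

*Proof of Theorem 2.* (a) Condition on $\mathcal S$, $\mathcal A$ and the procedure's randomness. Almost surely, the answers are determined by the strict signs at $x$ of at most $N=2km$ nonzero polynomials of degree at most two. By Warren's (1968) theorem, $N\ge d$ such polynomials have at most $(8eN/d)^d$ strict sign patterns. So, apart from a null set of inputs, the procedure has at most
$$\min\{2^q,(16ekm/d)^d\}\le(16e/\epsilon_*)^d$$
outputs, where $\epsilon_*=\max\{d/(km),2^{-q/d}\}$. A ball of radius $2c\epsilon_*\sqrt d/\kappa$ has probability at most $(2c\epsilon_*\sqrt{2\pi e})^d$. A union bound over the outputs finishes the proof for small $c$.

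(b) Regularity for the Gaussian measure is invariant under rotations. The Paley–Zygmund inequality gives $\Pr[\|x\|\ge\sqrt d/2]>1/4$. By Proposition 1 with $\eta=1/4$, some centered sphere of radius at least $\sqrt d/2$ consists of $C$-regular points. Choose $x,x'$ on it at angle
$$\alpha=\frac{\ln(1/(4\delta))}{4km}\le\frac1{8m}.$$

Any comparison changes its answer at most twice around the great circle through $x$ and $x'$. By rotation invariance, it separates them with probability at most $\alpha/\pi$.

There are at most $km$ unordered pairs of subset points that contain an anchor. Each supports at most three comparisons, so it separates $x$ from $x'$ with probability at most $\alpha$. This event is independent of the family of events for all disjoint pairs, and each pair meets at most $2m$ others.

Since $\alpha\le2\alpha(1-2\alpha)^{2m}$, the Lovász local lemma shows that no pair separates the two points with probability at least
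$$(1-2\alpha)^{km}\ge e^{-4\alpha km}=4\delta.$$
On this event the procedure, run with the same randomness, gives the same output for both. For one of the two points the error is therefore at least $\|x-x'\|/2\ge c\sqrt d\,\ln(1/\delta)/(km)$, with probability at least $2\delta$. $\square$

*Proof of Theorem 3.* The lower bound follows from Theorem 2(a) and the slicing theorem.

For the upper bound, take $\eta=\delta=1/20$ in Proposition 1 and Theorem 1. Then $\kappa$ is universal and $D\le3d$. The extra condition for $d=2$ holds once $m$ exceeds a universal constant. Put
$$\epsilon=\max\big\{D/(km),\,2^{-(q-CD)/d}\big\},$$
with $C$ the constant of Theorem 1. If $\epsilon\le1$, that theorem uses at most $q$ comparisons. If $\epsilon>1$, output the origin, whose distance from a regular $x$ is at most $\kappa\sqrt d$. In both cases, with probability at least $0.9$, the error is
$$O(\epsilon\sqrt d)=O\Big(\sqrt d\,\Big(\frac d{km}+2^{-q/d}\Big)\Big).\qquad\square$$
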